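\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\po}{\pi^{\mathrm{o}}}
\newcommand{\pco}{\pi^{\mathrm{co}}}
\newcommand{\pmix}{\pi^{\mathrm{mix}}}
\newcommand{\Prco}{\Pi^{\mathrm{rco}}}
\newcommand{\hup}{h^{\mathrm{upper}}}
\newcommand{\EO}{E\text{-}O}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for Edge Caching with Overhearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge cache can save space by discarding an item that its user has just requested and
recovering it later from a broadcast. Quan, Eryilmaz and Shroff studied this idea under an
average capacity constraint, for independent users whose requests for an item are separated by a
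fixed OFF period and an exponential ON period. They showed that if $M$ identical caches overhear
one another's misses, a timer policy comes within $O(M^{-1/2})$ of the optimal hit ratio. We give
a shorter proof in the same model. A single count bounds the mean square of the number of users
who are ON without the item, and the Cauchy--Schwarz inequality turns this into a bound on the
miss ratio. We obtain half the original constant when the policy is optimized over its actual hit
ratio curves, and the original constant when it is optimized over their piecewise linear
interpolants. We also give short proofs of the companion theorems on Poisson broadcasts and on
heterogeneous users.
\end{abstract}

\begin{IEEEkeywords}
edge caching, overhearing, asymptotic optimality, second moment
\end{IEEEkeywords}

\section{Introduction}
A cache that serves one person sees demand of a particular kind: an item that was just requested
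is unlikely to be needed soon. Quan, Eryilmaz and Shroff~\cite{QES} proposed to evict such an item
and to reload it, once interest has returned, by overhearing a wireless broadcast. Their main
result \cite[Theorem~4]{QES} concerns $M$ identical caches that broadcast only on a miss. It
states that a timer policy of this kind is asymptotically optimal, with an explicit gap of order
$M^{-1/2}$. In this paper, we give a simpler proof of that result. Throughout, we keep the model
and conventions of~\cite{QES}, including independent ON-OFF demands and a constraint on the
average cache occupancy.

\subsection{Challenge: Broadcasts Depend on the Policy}
When misses trigger broadcasts, every cache affects every other one, and the broadcast times are
no longer Poisson. The proof in~\cite{QES} handles this by laying a grid over the time axis. It
divides the requests according to whether their ON periods meet the grid, bounds the two classes
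separately, and then optimizes the grid spacing. The matching upper bound on the hit ratio is
obtained from an idealized system, with the help of explicit formulas for three ranges of the
timers.

\subsection{Solution: A Second Moment of the Waiting Users}
Fix an item, and call a user \emph{waiting} if the user is ON and does not hold the item. Let $W$
be the number of waiting users. The miss rate is proportional to the mean of $W$. Now count each
miss once for every user that it finds waiting. The rate of this count is proportional to the mean
of $W^2$. If waiting users overhear, each ON period is counted at most once, so this rate is at
most the total request rate. Hence the mean of $W^2$ is $O(M)$, the mean of $W$ is $O(\sqrt M)$,
and the miss ratio is $O(M^{-1/2})$. No grid, classification of requests, tuning parameter or
explicit timer formula is needed. We make the following contributions.
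\begin{itemize}
\item We prove the asymptotic optimality theorem for identical users, for every $M\ge1$ and with
the constant $2$ replaced by $1$. The entire argument is in Appendices~\ref{app:lemmas}
and~\ref{app:main} (see Section~\ref{sec:main}).
\item The policy of~\cite{QES} is defined through hit ratio curves, which are there taken to be
piecewise linear. Our main theorem concerns the actual curves. We show in addition that the policy
computed from the piecewise linear formula satisfies the original bound, whether or not that
formula is exact (see Section~\ref{sec:impl}).
\item For Poisson broadcasts, we derive the structure of an optimal policy
\cite[Theorem~3]{QES} from a single sign change (see Section~\ref{sec:time}).
\item For heterogeneous users, the second moment argument gives \cite[Theorem~5]{QES}, again with
a smaller constant (see Section~\ref{sec:het}).
\end{itemize}

\subsection{Related Works}
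The closest work is~\cite{QES}, which contains the only earlier proofs of these theorems that we
know. The model, the policies and the benchmark $\hup$ come from that paper. So do two ideas that
we retain: one miss supplies all the users who are listening at that moment, and the optimized
policy can be compared with a greedy allocation. Our Lemmas~\ref{lem:boundary}, \ref{lem:linear}
and~\ref{lem:upper} correspond to its Lemmas~1, 2 and~3, and our Lemma~\ref{lem:sqrt} sharpens its
Lemma~5. All of them are proved here.

Hit ratios are often analyzed through hazard rates. Ferragut, Rodr\'iguez and
Paganini~\cite{FRP} related optimal timers to the monotonicity of the hazard rate. Panigrahy et
al.~\cite{PNNT} bounded the hit ratio of non-anticipative policies by ranking items by hazard rate.
Carrasco, Ferragut and Paganini~\cite{CFP} expressed hit rates through the smoothing formula for
point processes~\cite{Bre}, as we do, and studied timer-based prefetching. These works treat a
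single cache, whose access to an item does not depend on the misses of other caches.

The remaining techniques are classical. Bounding a moment by comparing two flow rates is the idea
behind rate conservation laws~\cite{Miy}. The upper bound is a fractional knapsack
bound~\cite{Dan}, and the sign change argument is in the spirit of the Karlin--Novikoff cut
criterion~\cite{KN}. Apart from elementary renewal theory, the only result that we use without
proof is the smoothing formula, which is stated in Appendix~\ref{app:lemmas}.

\section{Model Description}
This section recalls the model of~\cite{QES}.

\subsection{Demand Dynamics}
There are $N$ items $d_1,\dots,d_N$ of unit size and $M$ users, each with a cache of size
$b\in(0,N]$. After requesting $d_i$, a user is OFF for a fixed time $s_i\ge0$, and is then ON for
an exponential time of rate $\beta_i>0$, which ends with the next request for $d_i$. We call the
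interval between these two requests a \emph{cycle}. All ON periods are independent, and the first
cycles start at time $0$. Items with $s_i=\infty$ carry no long-run traffic and are left out.

Order the items so that $\beta_1\ge\dots\ge\beta_N$, and put
\[
a_i=\beta_is_i+1,\qquad p_i=\frac{\beta_i/a_i}{\sum_{j=1}^N\beta_j/a_j}.
\]
A cycle has mean length $a_i/\beta_i$. Thus each user requests $d_i$ at rate $\beta_i/a_i$, and
$p_i$ is the share of $d_i$ among all requests. Note that $p_ia_i$ is proportional to $\beta_i$,
and is therefore nonincreasing in $i$. Until Section~\ref{sec:het}, all users have the same
parameters and follow the same policy.

\subsection{Overhearing Scenarios}
A request is a hit if the item is in the user's cache, and a miss otherwise. Broadcasts are
instantaneous and arise in one of two ways.

\noindent\textbf{Time-driven overhearing:} Item $d_i$ is broadcast at the points of a Poisson
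process of rate $\lambda_i>0$, independent of the requests.

\noindent\textbf{Event-driven overhearing:} Each miss for $d_i$ causes a broadcast of $d_i$, which
the other caches may store.

\subsection{TTL-Based Policies}
For $0\le\tau\le\omega\le\infty$, the time-to-live (TTL) item policy $\pco(\tau,\omega)$ acts on
each cycle as follows. It holds the item for the first $\tau$ time units and then evicts it. It
ignores broadcasts for the first $\omega$ time units. After that, it stores the first broadcast
copy and keeps it until the cycle ends. The set $\Prco$ consists of all finite randomizations of
these item policies, with an independent draw in every cycle.

We need two special cases. The overhearing-only item policy is $\po(\omega)=\pco(0,\omega)$. The
mixture $\pmix(q,\omega)$ keeps the item for the whole cycle with probability $q$, and otherwise
follows $\po(\omega)$. In particular, $\pmix(0,\omega)=\po(\omega)$.

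\subsection{The Optimization Problem}
At a given cache, let the hit ratio $h_i$ be the expected long-run fraction of requests for $d_i$
that are hits. Let the occupancy $r_i$ be the expected long-run fraction of time during which $d_i$
is stored. As in~\cite{QES}, the existence of these long-run fractions is taken as part of the
model. The problem is
\begin{equation}\label{eq:opt}
\max_{\pi_1,\dots,\pi_N\in\Prco}\ \sum_{i=1}^N p_ih_i(\pi_i)
\quad\text{s.t.}\quad \sum_{i=1}^N r_i(\pi_i)\le b .
\end{equation}

\section{Caching with Time-Driven Overhearing}\label{sec:time}
We begin with Poisson broadcasts. The later sections do not depend on this one. Consider the family
\[
\widetilde\Pi=\{\po(\omega):0\le\omega\le\infty\}\cup\{\pmix(q,0):0\le q\le1\}.
\]

\begin{lemma}\label{lem:boundary}
Under time-driven overhearing, for every item and every item policy in $\Prco$, some item policy in
$\widetilde\Pi$ has the same occupancy and at least the same hit ratio.
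\end{lemma}

\begin{theorem}\label{thm:time}
Under time-driven overhearing, problem~\eqref{eq:opt} has an optimal solution with
$\pi_i\in\widetilde\Pi$ for all $i$.
\end{theorem}

Both proofs are given in Appendix~\ref{app:time}. They use the fact that the two parts of
$\widetilde\Pi$ form a single family. Under its members, the probability that $d_i$ is absent $t$
time units into a cycle is $\min\{1,ce^{-\lambda_it}\}$, where $c$ ranges over $[0,\infty]$. No
item policy makes this probability decay at a rate above $\lambda_i$.

\section{Caching with Event-Driven Overhearing}\label{sec:event}
In this section, broadcasts are triggered by misses. We first give two estimates for a single item,
and then combine them into the main theorem.

\subsection{Bounds on Hit Ratios}
\begin{lemma}\label{lem:linear}
Every item policy in $\Prco$ satisfies $h_i\le a_ir_i$. Equality holds if $d_i$ is never stored
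while the user is OFF, and in particular for $\po(\omega)$ with $\omega\ge s_i$.
\end{lemma}

\begin{lemma}\label{lem:sqrt}
Under event-driven overhearing, if all $M$ caches serve $d_i$ by $\pmix(q,s_i)$, where
$0\le q\le1$, then
\[
1-h_i\le\eps_i:=\sqrt{a_i/M}.
\]
\end{lemma}

The proofs are given in Appendix~\ref{app:lemmas}. Lemma~\ref{lem:linear} says that storage earns
hits at rate $\beta_i$ during ON periods, and none during OFF periods. Lemma~\ref{lem:sqrt} is the
second moment estimate described in the introduction.

\subsection{Asymptotic Optimality}\label{sec:main}
The policy of~\cite{QES} selects the item policy for $d_i$ from
\[
\widehat\Pi_i=\{\po(\omega):s_i\le\omega\le\infty\}\cup\{\pmix(q,s_i):0\le q\le1\}.
\]
Let $\rho_i=r_i(\po(s_i))$. The definition in~\cite{QES} presupposes, and so do we, that each
occupancy $r\in[0,1]$ is attained by an item policy $\widehat\pi_i(r)\in\widehat\Pi_i$, which is
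overhearing-only if $r\le\rho_i$ and a mixture otherwise. Let $\widehat h_i(r)$ be its hit ratio.

\noindent\textbf{Policy for event-driven overhearing ($\bpi^E$):} Serve each $d_i$ by
$\widehat\pi_i(r_i^*)$, where $(r_1^*,\dots,r_N^*)$ solves
\begin{equation}\label{eq:alloc}
\max_{r_1,\dots,r_N\in[0,1]}\ \sum_{i=1}^N p_i\widehat h_i(r_i)
\quad\text{s.t.}\quad \sum_{i=1}^N r_i\le b .
\end{equation}

Write $h^E(M)$ for the overall hit ratio of $\bpi^E$, and $h^*(M)$ for the optimal value
of~\eqref{eq:opt}. Both will be compared with a greedy allocation. Let $K\le N$ be the largest
integer with $\sum_{i\le K}1/a_i\le b$. Set
\[
x_i=\frac1{a_i}\quad(i\le K),\qquad x_{K+1}=b-\sum_{i\le K}\frac1{a_i},
\]
and $x_i=0$ for $i>K+1$. If $K=N$, all terms with index $K+1$ are omitted. Then
$0\le a_ix_i\le1$ and $\sum_ix_i\le b$. The benchmark of~\cite{QES} is
\[
\hup=\sum_{i\le K+1}p_ia_ix_i .
\]

\begin{lemma}\label{lem:upper}
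For every $M\ge1$, we have $h^*(M)\le\hup$.
\end{lemma}

This follows from Lemma~\ref{lem:linear}, as shown in Appendix~\ref{app:lemmas}. We can now state
the main theorem.

\begin{theorem}\label{thm:main}
Consider $M\ge1$ identical users under event-driven overhearing. The policy $\bpi^E$ satisfies
\begin{align*}
0&\le h^*(M)-h^E(M)\le\hup-h^E(M)\\
&\le\sum_{i\le K+1}p_i\eps_i\le\max_{i\le K+1}\sqrt{\frac{\beta_is_i+1}{M}} .
\end{align*}
Consequently, $h^E(M)$ and $h^*(M)$ both tend to $\hup$ as $M\to\infty$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, evaluates the objective of~\eqref{eq:alloc} at the greedy
allocation. The last bound is half of the one in \cite[Theorem~4]{QES}.

\subsection{Discussion on Linear Interpolation}\label{sec:impl}
In~\cite{QES}, the curve $\widehat h_i$ is identified with the piecewise linear function $\ell_i$
through $(0,0)$, $(\rho_i,a_i\rho_i)$ and $(1,1)$. If this identification is granted,
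Theorem~\ref{thm:main} is all that is needed. Lemma~\ref{lem:linear} confirms it on $[0,\rho_i]$.
Beyond $\rho_i$, however, changing $q$ also changes the broadcast process, so linearity is not
automatic. We therefore also treat the policy computed from $\ell_i$, without assuming that
$\ell_i=\widehat h_i$.

\begin{theorem}\label{thm:interp}
In the setting of Theorem~\ref{thm:main}, let $(r_1,\dots,r_N)$ be any solution
of~\eqref{eq:alloc} with $\ell_i$ in place of $\widehat h_i$. The actual hit ratio
$h^L(M)=\sum_ip_i\widehat h_i(r_i)$ of the resulting policy satisfies
\[
0\le h^*(M)-h^L(M)\le\hup-h^L(M)\le2\!\!\sum_{i\le K+1}\!\!p_i\eps_i .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:interp}. Thus the bound of \cite[Theorem~4]{QES} holds for
either description of the policy.

\section{Generalization to Heterogeneous Users}\label{sec:het}
Now let user $m$ have parameters $s_i^{(m)}$ and $\beta_i^{(m)}\le\beta_{\max}$, and put
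$a_i^{(m)}=\beta_i^{(m)}s_i^{(m)}+1$. Each cache may choose its own item policies, subject to its
own capacity constraint. Let $h^*(M)$ be the optimal fraction of hits among all requests in the
system. Under time-driven overhearing the caches do not interact, and Theorem~\ref{thm:time}
applies to each of them. It remains to treat event-driven overhearing.

For user $m$, order the items by decreasing $\beta_i^{(m)}$, compute $K$ as above, and let
$\mathcal D^{(m)}$ be the set of the first $K$ items. The following policy is from~\cite{QES}.

\noindent\textbf{Overhearing-only policy ($\bpi^{\EO}$):} Cache $m$ serves each
$d_i\in\mathcal D^{(m)}$ by $\po(s_i^{(m)})$, and stores no other item.

Let $h^{\EO}(M)$ be its overall hit ratio, and let $\Lambda$ be the total request rate in the
system. Put
\[
\mathcal C_i=\{m:d_i\in\mathcal D^{(m)}\},\qquad
\Lambda_i=\sum_{m\in\mathcal C_i}\beta_i^{(m)}/a_i^{(m)} .
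\]

\begin{theorem}\label{thm:het}
Under event-driven overhearing, $\bpi^{\EO}$ is feasible and
\[
0\le h^*(M)-h^{\EO}(M)\le\frac1b+\frac1\Lambda\sum_{i=1}^N\sqrt{\beta_{\max}\Lambda_i}\,.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:het}. Since $\sum_i\Lambda_i\le\Lambda$, the last term is
at most $\max_i\sqrt{\beta_{\max}/\Lambda_i}$, which is half of the corresponding term in
\cite[Theorem~5]{QES}. By the Cauchy--Schwarz inequality, it is also at most
$\sqrt{N\beta_{\max}/\Lambda}$. For fixed $N$ and $\beta_{\max}$, it therefore vanishes as
$\Lambda\to\infty$, even if some $\Lambda_i$ stay bounded.

\section{Conclusion}
In the model of Quan, Eryilmaz and Shroff, the asymptotic optimality of overhearing follows from
two moments of the number of waiting users. The first moment determines the miss rate, and the
request rate bounds the second. This gives a short proof of their $O(M^{-1/2})$ bound, and a
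weighted version covers heterogeneous users. For Poisson broadcasts, the structure of an optimal
policy follows from one sign change, without evaluating any hit ratio.

\appendices

\section{Proofs of Lemma~\ref{lem:boundary} and Theorem~\ref{thm:time}}\label{app:time}
\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
Drop the index $i$. Let $S(t)$ be the probability that a cycle lasts longer than $t>0$, and let
$f(t)$ be the conditional probability that the item is then absent at age $t$. The cycles are
independent and identically distributed, and their length has density $\beta S(t)$ on
$(s,\infty)$. By the renewal reward theorem,
\begin{equation}\label{eq:renewal}
1-r=\frac\beta a\int_0^\infty\! fS\,dt,\qquad 1-h=\beta\int_s^\infty\! fS\,dt .
\end{equation}
Under $\pco(\tau,\omega)$ we have $f(t)=\mathbf 1\{t>\tau\}\min\{1,e^{-\lambda(t-\omega)}\}$.
Hence $e^{\lambda t}f(t)$ is nondecreasing, and randomization preserves this property. The members
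of $\widetilde\Pi$ give exactly the functions
\[
f_c(t)=\min\{1,ce^{-\lambda t}\},\qquad 0\le c\le\infty,
\]
with $c=e^{\lambda\omega}$ or $c=1-q$. By dominated convergence, their hit ratios and occupancies
are continuous in $c$, and the occupancy runs from $1$ to $0$.

Given $f$, choose $f_c$ with the same occupancy, and put $g=f-f_c$. Then $\int_0^\infty gS=0$, and
by~\eqref{eq:renewal} we must show that $\int_s^\infty gS\ge0$. This is clear if $g\le0$ on
$(0,s]$. Otherwise, $g(t_0)>0$ for some $t_0\le s$. Since $f\le1$, this forces
$e^{\lambda t_0}f(t_0)>c$. By monotonicity, $g>0$ on all of $[t_0,\infty)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Lemma~\ref{lem:boundary}, restricting~\eqref{eq:opt} to $\widetilde\Pi$ does not lower its
value. The restricted problem maximizes a continuous function of $(c_1,\dots,c_N)$ over a nonempty
closed subset of the compact space $[0,\infty]^N$, so it has a solution.
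\end{proof}

\section{Proofs of Lemmas~\ref{lem:linear}, \ref{lem:sqrt} and~\ref{lem:upper}}\label{app:lemmas}
For the first two proofs, fix an item and drop the index $i$. Give each user $m$ an independent
Poisson process $P_m$ of rate $\beta$, whose points are requests whenever the user is ON. The
smoothing formula \cite[Ch.~5]{Bre}, \cite[Sec.~2.1]{CFP} states that
\begin{equation}\label{eq:smooth}
\E\int_0^TY(t)\,dP_m(t)=\beta\,\E\int_0^TY(t)\,dt
\end{equation}
for every bounded, left-continuous process $Y$ adapted to the history of the system. Write
\[
\av Y=\limsup_{T\to\infty}\frac1T\,\E\int_0^TY(t)\,dt .
\]
Let $w_m(t)$ indicate that, just before time $t$, user $m$ is waiting, that is, ON without the
item. Let $v_m(t)$ likewise indicate that user $m$ is ON and holds the item.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The number of requests of user $m$ per unit time tends to $\beta/a$, almost surely and in $L^1$.
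The expected numbers of hits and misses per unit time thus tend to $h\beta/a$ and $(1-h)\beta/a$.
Taking $Y=v_m$ and $Y=w_m$ in~\eqref{eq:smooth} gives
\begin{equation}\label{eq:first}
\av{v_m}=h/a,\qquad\av{w_m}=(1-h)/a,
\end{equation}
where both averages are true limits. Finally, $\av{v_m}\le r$, with equality if the item is stored
only during ON periods.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
In each cycle of user $m$, at most one miss in the system finds $m$ waiting. Indeed, such a miss is
either $m$'s own request, which ends the cycle, or it causes a broadcast that $m$ stores for the
rest of the cycle. These misses therefore have rate at most $\beta/a$. They are counted by
$\sum_k\int w_mw_k\,dP_k$, so with $W=\sum_kw_k$, formula~\eqref{eq:smooth} gives
\begin{equation}\label{eq:second}
\beta\av{w_mW}\le\beta/a .
\end{equation}
Sum~\eqref{eq:first} and~\eqref{eq:second} over $m$. By the Cauchy--Schwarz inequality,
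\[
\Big(\frac{M(1-h)}a\Big)^2=\av W^2\le\av{W^2}\le\frac Ma ,
\]
that is, $1-h\le\sqrt{a/M}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\theta=p_{K+1}a_{K+1}$, or $\theta=0$ if $K=N$. Then $p_i-\theta/a_i$ is nonnegative for
$i\le K$ and nonpositive for $i>K$. By Lemma~\ref{lem:linear}, a feasible policy has
$\sum_ih_i/a_i\le b$. Since $0\le h_i\le1$,
\begin{align}
\sum_ip_ih_i&\le\theta b+\sum_i(p_i-\theta/a_i)h_i\nonumber\\
&\le\theta b+\sum_{i\le K}(p_i-\theta/a_i)=\hup,\label{eq:dual}
\end{align}
as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Apply Lemma~\ref{lem:linear} to the overhearing-only members of $\widehat\Pi_i$, and
Lemma~\ref{lem:sqrt} to the mixtures. This gives
\begin{equation}\label{eq:curve}
\widehat h_i(r)\ge\min\{a_ir,\,1-\eps_i\},\qquad0\le r\le1 .
\end{equation}
The allocation $(x_1,\dots,x_N)$ is feasible for~\eqref{eq:alloc}, and $a_ix_i\le1$. Hence
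\begin{align*}
h^E(M)\ge\sum_ip_i\widehat h_i(x_i)&\ge\sum_{i\le K+1}p_i(a_ix_i-\eps_i)\\
&=\hup-\sum_{i\le K+1}p_i\eps_i .
\end{align*}
Moreover, $h^E(M)\le h^*(M)\le\hup$, by the feasibility of $\bpi^E$ and Lemma~\ref{lem:upper}. The
last inequality of the theorem holds because $\sum_ip_i=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:interp}}\label{app:interp}
\begin{proof}
As before, $h^L(M)\le h^*(M)\le\hup$. Put $\delta=\sum_{i\le K+1}p_i\eps_i$.
Lemmas~\ref{lem:linear} and~\ref{lem:sqrt}, applied to $\po(s_i)$, give
$1-\eps_i\le a_i\rho_i\le1$. The slope of $\ell_i$ is $a_i$ before $\rho_i$ and lies in $[0,1]$
after it, so
\begin{equation}\label{eq:ell}
\min\{a_ir,1-\eps_i\}\le\ell_i(r)\le\min\{a_ir,1\}.
\end{equation}

If $r_j\ge\rho_j$ for all $j\le K+1$, then~\eqref{eq:curve} already gives
$h^L(M)\ge\sum_{j\le K+1}p_j(1-\eps_j)\ge\hup-\delta$.

Suppose instead that $r_j<\rho_j$ for some $j\le K+1$. Then no $i>K+1$ has both $s_i>0$ and
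$r_i>\rho_i$. Otherwise, moving a little occupancy from $d_i$ to $d_j$ would increase the
objective, because $p_i<p_ia_i\le p_ja_j$. Thus no item with $i>K+1$ is stored during an OFF
period, and Lemma~\ref{lem:linear} gives $\widehat h_i(r_i)=a_ir_i\ge\ell_i(r_i)$ for these items.
For $i\le K+1$, we have $\widehat h_i\ge\ell_i-\eps_i$ by~\eqref{eq:curve} and~\eqref{eq:ell}.
Using the optimality of $(r_i)$ and then~\eqref{eq:ell}, we obtain
\begin{align*}
h^L(M)&\ge\sum_ip_i\ell_i(r_i)-\delta\\
&\ge\sum_ip_i\ell_i(x_i)-\delta\ge\hup-2\delta.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:het}}\label{app:het}
\begin{proof}
The proofs of Lemmas~\ref{lem:linear} and~\ref{lem:upper} concern one cache at a time, so they
remain valid for heterogeneous users. In particular, each $d_i\in\mathcal D^{(m)}$ has occupancy at
most $1/a_i^{(m)}$ under $\bpi^{\EO}$, and this policy is feasible.

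For any one cache, \eqref{eq:dual} shows that $\theta b\le\hup\le1$. Its hit ratio under any
feasible policy is therefore at most
\[
\hup=\sum_{i\le K}p_i+\theta x_{K+1}\le\sum_{i\le K}p_i+\frac1b .
\]
Averaging over the caches in proportion to their request rates gives
\begin{equation}\label{eq:hetupper}
h^*(M)\le\frac1\Lambda\sum_i\Lambda_i+\frac1b .
\end{equation}

Next, fix $d_i$ and run $\bpi^{\EO}$. Put $R=\sum_{k\in\mathcal C_i}\beta_i^{(k)}w_k$, so that the
users in $\mathcal C_i$ miss $d_i$ at total rate $\av R$. For $m\in\mathcal C_i$, at most one of
these misses per cycle finds $m$ waiting, whatever the other users do. As in~\eqref{eq:second},
this gives $\av{w_mR}\le\beta_i^{(m)}/a_i^{(m)}$. Multiplying by $\beta_i^{(m)}$ and summing over
$m\in\mathcal C_i$ yields
\[
\av R^2\le\av{R^2}\le\beta_{\max}\Lambda_i .
\]
Hence $h^{\EO}(M)\ge\Lambda^{-1}\sum_i\big(\Lambda_i-\sqrt{\beta_{\max}\Lambda_i}\big)$.
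Subtracting this from~\eqref{eq:hetupper} proves the theorem.
\end{proof}

\end{document}
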